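# The Variance of the Number of Shadow Vertices in Gaussian LP-Polyhedra of Moderate Dimensions

Claude

*Autonomous unpublished manuscript*

*A law of large numbers for the shadow vertex algorithm when $(2+\varepsilon)n\le m\le n^{\Lambda}$*

**Abstract**

Let $a_1,\dots,a_m,u,v$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $X=\{x\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}$. Let $S$ be the number of vertices of the projection of $X$ on $\operatorname{lin}(u,v)$. Let $s$ be the number of vertices that the shadow vertex algorithm visits between the optima for $u$ and $v$. The average-case analysis of the Simplex Method bounds the means of these figures. The published concentration results need $m\to\infty$ with $n$ fixed, or $m$ exponential in $n$.

We treat the range $(2+\varepsilon)n\le m\le n^\Lambda$ with $\varepsilon,\Lambda$ fixed. There $S=2\nu$ and $s=\nu/2$ up to a root mean square error $n(\ln n)^{O(1)}$, where $\nu$ is an explicit number of order $n^{3/2}\sqrt{\ln(m/n)}$. The relative variance of $s$ is $1/n$ up to a power of $\ln n$. For Gaussian data, and up to that factor, this answers Borgwardt's question whether Küfer's asymptotic variance law persists in moderate dimensions. If also $m=O(n)$, the variance of $S$ is $n^{2+o(1)}$. For $m\le2n$ no law of large numbers holds.

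## 1 The number of shadow vertices and the reliability of its mean

We consider linear programs

$$\text{maximize } v^Tx\quad\text{subject to}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le\mathbf 1\},\tag{1}$$

where $A$ has rows $a_1^T,\dots,a_m^T$. Given a second objective $u$, put $c(\theta)=u\cos\theta+v\sin\theta$. Let $N_\omega$ be the number of vertices that are optimal for some $c(\theta)$ with $0\le\theta\le\omega$. Then $S=N_{2\pi}$ is the number of shadow vertices. The figure $s=N_{\pi/2}$ counts the vertices on the Phase II path of the shadow vertex algorithm.

Borgwardt (1999) proved $ES\le Const.\cdot n^2m^{1/(n-1)}$ for all distributions of the rotation symmetry model. For Gaussian data and $m\to\infty$ the order is $n^{3/2}\sqrt{\ln m}$ (Borgwardt (1987)). The upper bounds of smoothed analysis, from Spielman and Teng (2004) to Huiberts, Lee and Zhang (2025) and Bach and Huiberts (2025), also concern means.

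Much less is known on whether a single problem behaves like the mean.

- Küfer (1995) studied a class of distributions with bounded support. In the limit $m\to\infty$ he found that $\operatorname{Var}(s)/(Es)^2$ behaves like $1/n$. Borgwardt (1999, Section 8) asks whether this holds in moderate dimensions, too.
- Bonnet, Dadush, Grupel, Huiberts and Livshyts (2021) proved concentration of $S$ for a Poisson sample on the sphere with at least exponentially many points.
- When $m$ and $n$ grow together, limit laws are known for the optimal *value* of (1) (Bakhshi, Ostrowski and Tikhomirov (2024), Stojnic (2024)).

For huge $m$, distant parts of the path are governed by different restrictions, which makes them nearly independent. For $m=3n$ the path has about $n^{3/2}$ steps, so a typical restriction enters the basis about $\sqrt n$ times. This source of independence is then missing.

Unless stated otherwise, we fix $\varepsilon>0$ and $\Lambda>2$, let $n$ be large, and assume:

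$$a_1,\dots,a_m,u,v\ \text{ are independent standard Gaussian, and }\ (2+\varepsilon)n\le m\le n^\Lambda.\tag{2}$$

Let $\varphi,\Phi$ be the normal density and distribution function. Define $\tau,h,\nu$ by

$$1-\Phi(\tau)=\frac nm,\qquad h=\frac mn\varphi(\tau),\qquad \nu=n^{3/2}\,h\sqrt{\tau(h-\tau)}.\tag{3}$$

Under (2), $\nu$ is of order $n^{3/2}\sqrt{\ln(m/n)}$.

**Theorem 1**
*Under (2) there is $C=C(\varepsilon,\Lambda)$ such that for all $\omega\in[0,2\pi]$*

$$E\Big(N_\omega-\frac\omega\pi\nu\Big)^2\le n^2(\ln n)^C.\qquad\square$$

So $S/(2\nu)$ and $2s/\nu$ tend to 1 in mean square. The next theorem shows that neither the power of $n$ nor the threshold 2 can be lowered.

**Theorem 2**

*(a) Under (2), $\operatorname{Var}(s)/(Es)^2\ge(4/\pi^2-o(1))/n$.*

*(b) If (2) holds and $m\le\Lambda n$, then $\operatorname{Var}(S)\ge n^2/C$.*

*(c) For Gaussian data with $n\le m\le2n$, $P(S=0)\ge\frac12-o(1)$.* $\square$

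The objectives may also be prescribed.

**Corollary 1**
*Let $A,m,n$ be as in (2), and let $\bar u,\bar v$ be fixed vectors enclosing an angle $\omega\in(0,\pi)$. The number $\bar s$ of vertices on the path between them satisfies $E(\bar s-\omega\nu/\pi)^2\le n^2(\ln n)^C$.* $\square$

Section 2 describes the optimal vertex for one objective. Section 3 reduces the variance to a correlation between two objectives. Sections 4 to 6 bound this correlation. As in Borgwardt's principle of pointwise comparison, we bound a quotient of two integrals cell by cell instead of evaluating them. Section 7 contains the lower bounds.

## 2 Basics: the optimal vertex for one objective

Put $L=\ln n$. Constants $C$ depend only on $\varepsilon,\Lambda$ and may change from line to line. We write $P\lesssim Q$ or $P=\tilde O(Q)$ for $|P|\le L^CQ$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$. In the expectation of a polynomially bounded variable, such an event may be assumed at the cost of $o(1)$. Note that $1/C\le\tau\le C\sqrt L$ and $1/C\le\tau(h-\tau)\le1$.

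Let $c$ be a standard Gaussian objective. Denote by $B$ the optimal basis, by $x$ the optimal vertex, and by $y\in\mathbb R^m$ the multipliers. Thus $A^Ty=c$, and $y$ is positive on $B$ and zero elsewhere. We identify $y$ with $y_B$ where convenient. If there is no optimum, put $B=\emptyset$ and $y=0$. Write

$$t=1/|x|,\qquad\Sigma=(I+y_By_B^T)^{-1},\qquad G=\Sigma^{-1/2}A_B,\qquad g_0=Gx=\Sigma^{-1/2}\mathbf 1 .$$

**Lemma 1**
*Condition on the existence of an optimum with basis $B$.*

*(a) Given $x,y$, the nonbasic rows are independent of each other and of $G$. They are Gaussian conditioned on $a_l^Tx\le1$. In orthonormal bases beginning with $x/|x|$ and $g_0/|g_0|$,*

$$G=\begin{pmatrix}t|g_0|&g_1^T\\0&G_1\end{pmatrix}.$$

*Here $g_1$ is standard Gaussian. The matrix $G_1$ is independent of $g_1$ and has the standard Gaussian law weighted by $(\det G_1)^2$.*

*(b) Let $V\sim\chi^2_{n+1}$ be independent of everything else. Put $r=\sqrt{V/(1+|y|^2)}$, $\zeta=ry_B$ and $U=\sum\zeta_i$. On the positive orthant, $(\zeta,t,r)$ has a density proportional to*

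$$\Phi(t)^{m-n}\prod_{i\in B}\varphi(t+\zeta_i)\cdot\Big(nt+\frac{tU^2}{r^2}\Big)\varphi\Big(r-\frac{tU}r\Big).\tag{4}$$

**Proof**
Substitute $c=A_B^Ty$ and then $A_B=\Sigma^{1/2}G$. The density of $(y,G)$ becomes proportional to

$$(1+|y|^2)^{-\frac{n+1}2}e^{-\|G\|_F^2/2}\,|\det G|\;\Phi(t)^{m-n}.$$

The last factor is the probability that $x$ satisfies the other restrictions.

Rotate the rows so that $g_0$ lies on the first axis. The last $n-1$ rows then span $x^\perp$. By the linear Blaschke–Petkantschin formula, conditioning on this subspace weights their coordinate matrix $G_1$ by $|\det G_1|$. The first row has normal component $t|g_0|$, and $|\det G|=t|g_0||\det G_1|$. This proves (a).

With $\bar y=\sum y_i$ we have $|g_0|^2=n+\bar y^2$. So $(y,t)$ has a density proportional to

$$(1+|y|^2)^{-\frac{n+1}2}(n+\bar y^2)\,t\,e^{-t^2(n+\bar y^2)/2}\,\Phi(t)^{m-n}.\tag{5}$$

The conditional density of $r$ is a constant times $(1+|y|^2)^{(n+1)/2}r^ne^{-r^2(1+|y|^2)/2}$. Multiplying by it and substituting $y=\zeta/r$ gives (4). $\square$

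The integrals of $\varphi(r-tU/r)$ and $(tU/r^2)\varphi(r-tU/r)$ over $r>0$ are equal and add up to 1. Hence integration over $r$ turns the last two factors of (4) into $\frac12\sum(t+\zeta_i)$. We read off three facts.

- $t$ is distributed as the $n$-th largest of $m$ standard normals, conditioned to be positive. (This agrees with the Beta law of Campi and Garatti (2008).)
- Given $t$, the $t+\zeta_i$ are independent normals conditioned to exceed $t$, except that one uniformly chosen coordinate has density $z\varphi(z)/\varphi(t)$ on $z>t$.
- Given $(\zeta,t)$, the variable $r-tU/r$ has density at most $2\varphi$.

Under the Gaussian law, $E(\det G_1)^4/(E(\det G_1)^2)^2\le n^2$. Therefore

$$\text{an event of unweighted probability }p\text{ has weighted probability at most }n\sqrt p.\tag{6}$$

We need two kernels for counting small multipliers. The first is $\psi_\eta=\eta^{-1}1_{(0,\eta]}$. The second is $\tilde\psi_\eta(a)=\kappa(a/\eta)\psi_\eta(a)$, where, with the Legendre polynomials $P_j$,

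$$\kappa(z)=\sum_{j\le\lceil L\rceil}(-1)^j(2j+1)P_j(2z-1).$$

On $[0,1]$, the maximum and the total variation of $\kappa$ are $\lesssim1$. Integration against $\kappa$ returns the value at 0 of every polynomial of degree at most $\lceil L\rceil$. Cauchy's estimate on the circle $|z|=e^2$ therefore gives

$$\int_0^1\kappa(z)e^{\alpha z+\alpha'z^2}dz=1+\tilde O(n^{-2})\qquad\text{for }|\alpha|,|\alpha'|\le1.\tag{7}$$

Put $M_\eta=\sum_{i\in B}\psi_\eta(y_i)$ and $\tilde M_\eta=\sum_{i\in B}\tilde\psi_\eta(y_i)$. Let $\delta=n^{-C_0}$, where the constant $C_0\ge4$ is fixed in Lemma 3. For $i\in B$ write

$$A_B^{-1}e_i=\ell_id_i\quad\text{with }\ell_i>0,\ |d_i|=1,\qquad\bar\ell_i=\min(\ell_i,1/\delta).$$

Let $(\beta_0,\beta)$ be the coordinates of $\Sigma^{-1/2}e_i$ in the row basis of Lemma 1(a), and put $\chi=|\beta|/|G_1^{-1}\beta|$. After a rotation, $\chi$ is the distance of one row of $G_1$ from the span of the others. So it has the $\chi_3$ law, and $E\chi^{-1}=\sqrt{2/\pi}$, $E\chi^{-2}=1$.

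**Lemma 2**

*(a) W.o.p. $X$ is bounded, and*

$$t=\tau+\tilde O(n^{-1/2}),\qquad U=n(h-\tau)+\tilde O(\sqrt n),\qquad r=\sqrt{n\tau(h-\tau)}+\tilde O(1),$$

$$|y|\le C,\qquad\max y_i\lesssim n^{-1/2},\qquad\|G|_{x^\perp}\|\le C\sqrt n .$$

*(b) W.o.p. $\#\{i\in B\mid y_i\le a\}\lesssim1+n^{3/2}a$ for all $a>0$. Also, for $L^2\le j\le n/L$, the $j$-th smallest multiplier in $B$ is at most $Cjn^{-3/2}$.*

*(c) For $\delta\le\eta\le L^{-2}n^{-1/2}$ we have $EM_\eta\lesssim n^{3/2}$ and $EM_\eta^2\lesssim n^3+n^{3/2}/\eta$. If also $\eta\ge n^{-3/2}$, then w.o.p. $(\tilde M_\eta-\nu)^2\lesssim n^{3/2}/\eta$.*

*(d) If $t\ge\tau/2$ and $y_i\le n^{-1/2}$, then $E\big((\bar\ell_i-1/\chi)^2\mid B,x,y\big)\le Cn^{-2}$.*

**Proof**
Boundedness follows from Wendel (1962). The norm bound follows from the Gaussian one and (6). The rest of (a) follows from the three facts above and Bernstein's inequality.

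For $t$ as in (a), every $\zeta_i$ has density at most $C\sqrt L$, and at least $1/C$ on $[0,L^{-1/2}]$. Since $r$ is of order $\sqrt n$, binomial estimates give (b) and the two moments in (c).

For the last claim in (c), let $z_0=C\sqrt n\,\eta$. By Bernstein's inequality on a grid, w.o.p. for all $z\le z_0$,

$$\#\{i\mid\zeta_i\le z\}=n\,\frac{\Phi(t+z)-\Phi(t)}{1-\Phi(t)}+\tilde O(\sqrt{nz_0}).$$

Integrate by parts against $\tilde\psi_\eta(\cdot/r)$, whose variation is $\lesssim1/\eta$, and apply (7). This gives

$$\tilde M_\eta=\frac{nr\varphi(t)}{1-\Phi(t)}+\tilde O\Big(\sqrt{n^{3/2}/\eta}\Big).$$

By (a) the main term is $\nu+\tilde O(n)$, and $n^2\le n^{3/2}/\eta$.

For (d), $\Sigma^{-1}\succeq I$ gives $|\beta|^2\ge\operatorname{dist}(e_i,\mathbb R\mathbf 1)^2=1-1/n$. Also $\beta_0^2+|\beta|^2=1+y_i^2$. Inverting $G$ yields

$$\ell_i^2=|G_1^{-1}\beta|^2+\frac{(\beta_0-g_1^TG_1^{-1}\beta)^2}{t^2|g_0|^2}.$$

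As $|g_0|^2\ge n$, we get $|\ell_i-1/\chi|\le\frac Cn(\chi+(1+\xi^2)/\chi)$ with an independent standard normal $\xi$. The truncation adds at most $C\delta$ to the mean square error. $\square$

## 3 Elimination of the velocity

A pivot step takes place when one multiplier arrives at 0 and another departs from 0. Along $c(\theta)$ we have $\dot y_i=\ell_id_i^T\dot c$. This suggests the definitions

$$f_i=\tfrac12\psi_\delta(y_i)\bar\ell_i,\qquad f=\sum_{i\in B}f_i,\qquad Z_\omega=\int_0^\omega\sum_{i\in B}f_i\,|d_i^T\dot c(\theta)|\,d\theta ,$$

where the integrand is evaluated at the objective $c(\theta)$. The following lemma is proved in the Appendix.

**Lemma 3**
*We have $ES^3\le n^C$. If $C_0$ is large enough, then $E(N_\omega-Z_\omega)^2\le2$.* $\square$

Put $\mu=Ef$. Since $\dot c(\theta)$ is independent of $c(\theta)$, and by Lemma 2(d),

$$EZ_\omega=\omega\sqrt{2/\pi}\,\mu,\qquad\mu=\big(1+O(1/n)\big)\frac{EM_\delta}{\sqrt{2\pi}}+o(1).\tag{8}$$

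From now on, plain letters refer to $c=c(0)$ and primed letters to $c'=c(\theta)$, where $0<\theta\le\pi/2$. Define

$$J(\theta)=E\sum_{i\in B,\,j\in B'}f_if_j'\Big(1+\tfrac12(d_i^Td_j')^2\Big).$$

The velocity at $c$ is determined by $c'$, which makes a direct second moment calculation awkward. The next result removes the velocity altogether. Chaos expansions of crossing counts go back to Slud (1991).

**Proposition 1**

$$\operatorname{Var}Z_\omega\le C\int_0^{\pi/2}\big(J(\theta)-\mu^2\big)\,d\theta.\qquad\square$$

**Proof**
Expand $|z|=\sum_{p\text{ even}}b_pH_p(z)$ in normalized Hermite polynomials. Then $b_0=\sqrt{2/\pi}$. For $p\ge2$ we have $b_p=2\varphi(0)H_{p-2}(0)/\sqrt{p(p-1)}$, so $|b_p|\le C(1+p)^{-5/4}$.

In the $L^2$ space of $(A,u,v)$, put $F_0=f-\mu$, and $F_p=\sum_if_iH_p(d_i^Tv)$ for even $p\ge2$. Let $F_{q,p}$ be the component of $F_p$ of Hermite degree $q$ in $u$. It has degree $p$ in $v$. By Mehler's formula, $\sum_q\cos^q\theta\,\|F_{q,p}\|^2$ equals $Eff'-\mu^2$ for $p=0$, and $E\sum f_if_j'(d_i^Td_j')^p$ for $p\ge2$.

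Each of these numbers lies between 0 and $2(J(\theta)-\mu^2)$. Let $\mathcal I$ be the integral in the proposition. Since $\int_0^{\pi/2}\cos^q\theta\,d\theta\ge(1+q)^{-1/2}$,

$$\sum_q(1+q)^{-1/2}\|F_{q,p}\|^2\le2\mathcal I\qquad\text{for every even }p.\tag{9}$$

Let $R_\theta$ be the unitary substitution $(u,v)\mapsto(c(\theta),\dot c(\theta))$, and let $R=\int_0^\omega R_\theta\,d\theta$. Then $Z_\omega-EZ_\omega=\sum_pb_pRF_p$. We claim that every $F$ of bidegree $(q,p)$ satisfies

$$\|RF\|\le C(1+|q-p|)^{-1/4}\|F\|.\tag{10}$$

To see this, fix $A$. The complexified chaos of total degree $D=q+p$ is $\operatorname{Sym}^D(\mathbb C^n\otimes\mathbb C^2)$. The group $SU(2)$ acts on it unitarily through the second factor, and its real rotations act as the $R_\theta$. The function $F$ has weight $q-p$ for the diagonal subgroup. Hence it has components only in irreducible summands of dimension $d\ge1+|q-p|$.

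We use the following theorem of Haagerup and Schlichtkrull (2014). In the orthonormal weight basis of the $d$-dimensional irreducible representation, every matrix coefficient of $\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}$ has modulus at most $C|ab|^{-1/2}d^{-1/4}$.

The rotation subgroup is conjugate to the diagonal one by a matrix with $|a|=|b|$. In each summand, both subgroups have one-dimensional eigenspaces. So the projection $\Pi_l$ on the eigenspace where $R_\theta=e^{\mathrm il\theta}$ satisfies $\|\Pi_lF\|\le C(1+|q-p|)^{-1/4}\|F\|$. Finally $R=\sum_l\big(\int_0^\omega e^{\mathrm il\theta}d\theta\big)\Pi_l$, and the squared moduli of these coefficients sum to at most $4\pi^2$. This proves (10).

The operator $R$ preserves the total degree. By (10) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}Z_\omega\le C\sum_D\Bigg[\sum_{p\le D}|b_p|\sqrt{\frac{1+D-p}{1+|D-2p|}}\Bigg]\Bigg[\sum_{p\le D}|b_p|\frac{\|F_{D-p,p}\|^2}{\sqrt{1+D-p}}\Bigg].$$

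The first bracket is bounded. Indeed, for $p\le D/4$ the root is at most $\sqrt2$, and the other terms sum to $O(D^{-5/4}\cdot D)$. Now use (9) and $\sum|b_p|<\infty$. $\square$

## 4 The distance between two optimal bases

Put

$$K=B\setminus B',\qquad K'=B'\setminus B,\qquad k=|K|,\qquad z=y'-y\cos\theta .$$

For $k\ge1$ the vertices $x,x'$ are almost surely linearly independent. Let $Q$ be the $n\times2$ matrix of $A_B$ restricted to $\operatorname{lin}(x,x')$, in an orthonormal basis. Put $\sigma=\operatorname{tr}(Q^TQ)^{-1}$.

**Proposition 2**
*There is $C_1\ge3$ such that for each $\theta\ge\theta_0:=L^{C_1}/n$, w.o.p.:*

*(a) $k\gtrsim n\theta$ and $k\ge L^2$;*

*(b) $|y'_{K'}|^2\gtrsim k^3/n^3$, and $|z_I|^2\lesssim k^3/n^3$ for all $I\subset B$ with $|I|\le k$;*

*(c) $\sigma\lesssim1/k$.* $\square$

**Proof**
Put $\bar k=k+1$. We first show that for every $\theta$, w.o.p.

$$\theta\lesssim\bar k/n\qquad\text{and}\qquad|z_I|^2\lesssim\bar k^3/n^3\quad(I\subset B,\ |I|\le\bar k).\tag{11}$$

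For $\bar k\ge n/L^6$ this is trivial, because $|z|\le C$. So let $\bar k<n/L^6$. We have

$$A_B^Tz_B=\xi:=v\sin\theta-A_{K'}^Ty'_{K'} .$$

Put $\rho^2=\sin^2\theta+|y'_{K'}|^2$. W.o.p. every matrix formed by $v$ and fewer than $n/L^6$ rows has smallest singular value at least $\sqrt n/2$. W.o.p. also $|x^Tv|\le CL$ and $|x^Ta_l|\le CL$ for all $l$. Thus

$$|\xi|\ge\rho\sqrt n/2,\qquad|x^T\xi|\le CL\sqrt{\bar k}\,\rho .$$

Since $\|A_B\|\le C\sqrt{nL}$, it follows that $\rho\le C\sqrt L\,|z_B|$.

Now $\Sigma^{1/2}z_B=G^{-T}\xi$. The component of this vector along $g_0$ has length $|x^T\xi|/|g_0|\le CL^{-3/2}|z_B|$. Let $w$ be its component in $g_0^\perp$. We have $\Sigma^{-1/2}=I+\alpha yy^T$ with $0\le\alpha\le1$, and $|y|\le C$. Hence $|w|$ and $|z_B|$ agree up to constant factors, and

$$|z_i-w_i|\le|z_B|\big(o(n^{-1/2})+Cy_i\big)\qquad(i\in B).\tag{12}$$

Let $I_0$ index the $\lceil\bar kL^2\rceil$ smallest multipliers in $B$. By Lemma 2(b) they are at most $C\bar kL^2n^{-3/2}=o(n^{-1/2})$. Except with probability $e^{-\bar kL^2/C}$, a uniform unit vector $e\in g_0^\perp$ satisfies

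$$\min_{i\in I_0}e_i\le-n^{-1/2},\qquad\max_{|I|\le\bar k}|e_I|^2\le\bar kL^2/n.\tag{13}$$

The second property is a union bound. For the first, obtain $e$ by projecting and normalizing a Gaussian vector $g$. If $|g|\le2\sqrt n$, the projection changes each coordinate in $I_0$ by at most 4. So one coordinate below $-6$ suffices.

The vector $w$ lies in the projection on $g_0^\perp$ of $G^{-T}\operatorname{lin}(v,a_l\mid l\in K')$. There are at most $m^k$ such subspaces, each of dimension at most $\bar k$. Given $B,x,y,v$ and the nonbasic rows, the law of $G$ is invariant under left rotations fixing $g_0$. So each subspace is uniformly distributed.

Take $n^{-2}$-nets of their unit spheres, with $e^{O(\bar kL)}$ points in all. A union bound, also over $k$, shows that w.o.p. $w/|w|$ satisfies (13) up to a factor 2. Since $z_i\ge-y_i$, the first part of (13) and (12) give

$$|z_B|\le C\sqrt n\max_{i\in I_0}y_i\lesssim\bar k/n .$$

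Now (11) follows from $\sin\theta\le\rho$, the second part of (13), and (12).

If $C_1$ is large, (11) forces $k$ above any prescribed power of $L$. This gives (a). It also gives (b), with Lemma 2(b) applied to $y'$.

For (c), note that $z_K=-y_K\cos\theta$. Thus $|y_K|\le|z_K|+C\theta^2\lesssim(k/n)^{3/2}$. By Lemma 2(b), some $K_0\subset K$ of size $\lceil k/2\rceil$ lies among the $kL^{C_2}$ smallest multipliers. Given $y$ and $k$, there are at most $(6L^{C_2})^k$ candidates for $K_0$.

Fix $B,x,y$ and a candidate $K_0$, and drop the weight $(\det G_1)^2$ for the moment. Let $P_0$ project on the vectors supported in $K_0$ and orthogonal to $y$ and $\mathbf 1$. Then $P_0A_B|_{x^\perp}$ is standard Gaussian on the range of $P_0$, and independent of $(I-P_0)A_B$.

Let $x''$ be the optimum for $c'$ after deleting the rows $K_0$. It is determined by $(I-P_0)A_B$, the nonbasic rows and $v$. It equals $x'$ if $K_0\subset K$. If $x''$ exists and is not parallel to $x$, let $e$ be a unit vector in $\operatorname{lin}(x,x'')\cap x^\perp$. Then $|P_0A_Be|$ is a $\chi$ variable with at least $k/3$ degrees of freedom. So it is below $L^{-C_3}\sqrt k$ with probability at most $(CL^{-C_3})^{k/3}$.

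Choose $C_3$ large, sum over $K_0$ and $k\ge L^2$, and restore the weight by (6). We conclude that w.o.p. $Q=(t\mathbf 1,A_Be)$ has $\operatorname{dist}(A_Be,\mathbb R\mathbf 1)^2\gtrsim k$. Therefore

$$\sigma=\frac{t^2n+|A_Be|^2}{t^2n\,\operatorname{dist}(A_Be,\mathbb R\mathbf 1)^2}\lesssim\frac1k.\qquad\square$$

## 5 Pointwise comparison for two vertices

Let $\mathcal F$ be generated by $B,B',y,y',x,x',Ax,Ax'$. For $i\in B$ put

$$\Omega_i=1+y_i^2+z_i^2/|y'_{K'}|^2 .$$

Define $\Omega'_j$ and $\sigma'$ by exchanging the two objectives.

**Proposition 3**
*On the event $k\ge10$, for $i\in B$ and $j\in B'$,*

$$E\Big[\ell_i\ell_j'\big(1+\tfrac12(d_i^Td_j')^2\big)\Bigm|\mathcal F\Big]\le\frac2\pi\sqrt{\Omega_i\Omega_j'}\,\Big(1+\frac Ck\Big)(1+C\sigma)(1+C\sigma').\qquad\square$$

The constant $2/\pi=(E\chi^{-1})^2$ is the one that independence would give. The proof rests on a lemma proved in the Appendix.

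**Lemma 4**
*Let $\Gamma:\mathcal V\to\mathbb R^N$ be a standard Gaussian linear map on a Euclidean space. For an $N$-dimensional subspace $\mathcal H$ put $D(\mathcal H)=|\det\Gamma|_{\mathcal H}|$.*

*Let $\mathcal V_0,\mathcal P,\mathcal P'$ be mutually orthogonal, of dimensions $N-k_0,\ k_0-5,\ k_0-5$. Let $\mathcal S,\mathcal S'$ be six-dimensional and orthogonal to all three. Let $\Delta=D(\mathcal H_1)D(\mathcal H_2)$, where $\mathcal H_1,\mathcal H_2$ are hyperplanes of $\mathcal V_0\oplus\mathcal P\oplus\mathcal S$ containing $\mathcal V_0\oplus\mathcal P$. Let $\Delta'$ be formed likewise from $\mathcal P',\mathcal S'$. Then*

$$E\Delta\Delta'=\big(1+O(1/k_0)\big)\,\varrho(N,k_0)\,E\Delta\,E\Delta',$$

*where $\varrho$ depends only on $N$ and $k_0$.* $\square$

**Proof of Proposition 3**

*The conditional law.* Substitute $c=A^Ty$ and $c'=A^Ty'$. For fixed $B,B'$, the density of $(A,y,y')$ on the feasible configurations is proportional to

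$$e^{-\frac12\operatorname{tr}A^T\hat\Sigma^{-1}A}\,|\det A_B|\,|\det A_{B'}|,\qquad\hat\Sigma^{-1}=I+yy^T+\frac{zz^T}{\sin^2\theta}.$$

The pair $(x,x')$ is the unique zero of the field $(\xi,\xi')\mapsto(A_B\xi-\mathbf 1,A_{B'}\xi'-\mathbf 1)$. By the Kac–Rice formula (Azaïs and Wschebor (2009), Chapter 6), conditioning on it contributes the Jacobian $|\det A_B||\det A_{B'}|$ once more. Feasibility depends only on $Ax$ and $Ax'$.

So, given $\mathcal F$, the restriction of $A$ to $\{x,x'\}^\perp$ has the law of $N=n-2$ independent centered Gaussian columns with covariance $\hat\Sigma$, weighted by $(\det A_B)^2(\det A_{B'})^2$.

*An additional row.* Append an independent standard Gaussian row $g$, with index 0. For unit vectors with $d^Td'=\alpha$,

$$E|g^Td||g^Td'|=\tfrac2\pi\big(\sqrt{1-\alpha^2}+\alpha\arcsin\alpha\big)\ge\tfrac2\pi\big(1+\tfrac12\alpha^2\big).\tag{14}$$

It therefore suffices to bound $\frac\pi2E(|Y||Y'|\mid\mathcal F)$, where $Y=g^TA_B^{-1}e_i$ and $Y'=g^TA_{B'}^{-1}e_j$. We also condition on the component $\gamma\in\mathbb R^2$ of $g$ in $\operatorname{lin}(x,x')$.

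Let $\mathcal V$ be the space of coefficient vectors $\lambda=(\lambda_0,\dots,\lambda_m)$, with the inner product $1\oplus\hat\Sigma$ and norm $\|\cdot\|$. Let $\Gamma\lambda$ be the component of $\lambda_0g+\sum\lambda_la_l$ in $\{x,x'\}^\perp$. Without the weight, $\Gamma$ is standard Gaussian.

Let $\mathcal W$ consist of the $\lambda$ supported in $B\cup\{0\}$ whose row combination is orthogonal to $x$ and $x'$. It has dimension $N+1$. Let $\mathcal H_0$ and $\mathcal H_i$ be its hyperplanes $\lambda_0=0$ and $\lambda_i=0$. Up to factors fixed by the conditioning,

$$|\det A_B|=D(\mathcal H_0),\qquad|Y|=D(\mathcal H_i)/D(\mathcal H_0).$$

(If $\lambda_i$ vanishes on $\mathcal W$, then $Y=0$ and there is nothing to prove.) The same holds at the second vertex.

*Decoupling.* Put $k_0=\min(k+1,N)$. The vectors of $\mathcal W$ supported in $(B\cap B')\setminus\{i,j\}$ form a space of dimension at least $N-k_0$. Choose $\mathcal V_0$ in it.

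The vectors of $\mathcal W$ supported in $K\setminus\{i\}$ with $y^T\lambda=0$ form a space of dimension at least $k-4\ge k_0-5$. Choose $\mathcal P$ in it, and $\mathcal P'$ likewise. On $\mathcal P$ the matrix $\hat\Sigma$ acts as the identity. Hence $\mathcal P$ is orthogonal to all vectors that vanish on $K$, in particular to $\mathcal W'$.

Take for $\mathcal S$ the orthogonal complement of $\mathcal V_0\oplus\mathcal P$ in $\mathcal W$, and $\mathcal S'$ likewise. Then Lemma 4 applies to the numerator and to the denominator of the weighted expectation. The factor $\varrho$ cancels, and

$$E\big(|Y||Y'|\mid\mathcal F,\gamma\big)=\big(1+O(1/k)\big)\,E_*|Y|\;E_*'|Y'|.\tag{15}$$

Here $E_*$ uses only the weight $D(\mathcal H_0)^2$, and $E'_*$ only its counterpart.

*One factor.* Let $\lambda^*\in\mathcal W$ be the shortest vector with $\lambda_0=1$. It is orthogonal to $\mathcal H_0$. Since $\hat\Sigma\preceq I$,

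$$\|\lambda^*_B\|^2\le\gamma^T(Q^TQ)^{-1}\gamma\le\sigma|\gamma|^2 .$$

The vector $\xi=e_i-z_iy'_{K'}/|y'_{K'}|^2$ has $\xi^T\hat\Sigma^{-1}\xi=\Omega_i$. Hence $|\lambda_i|=|\xi^T\lambda|\le\sqrt{\Omega_i}\,\|\lambda\|$ for all $\lambda$ supported in $B$.

Now $-Y$ is the $i$-th coordinate of the unique vector in $\lambda^*+\mathcal H_0$ annihilated by $\Gamma$. That vector is $\lambda^*-(\Gamma|_{\mathcal H_0})^{-1}\Gamma\lambda^*$. So under $E_*$ the variable $-Y$ has the law of $\lambda_i^*+\alpha\Theta$. Here $\Theta$ is a standard normal divided by an independent $\chi_3$, and

$$(\lambda_i^*)^2\le\Omega_i\sigma|\gamma|^2,\qquad0\le\alpha\le\sqrt{\Omega_i(1+\sigma|\gamma|^2)} .$$

The variable $\Theta$ is symmetric, has a bounded density, and satisfies $E|\Theta|=2/\pi$. So $E|\lambda_i^*+\alpha\Theta|$ increases with $\alpha$, and it is at most $\frac2\pi\alpha+C(\lambda_i^*)^2/\alpha$. Consequently

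$$E_*|Y|\le\tfrac2\pi\sqrt{\Omega_i}\,(1+C\sigma|\gamma|^2).$$

Insert this and its counterpart in (15), and average over $\gamma$. $\square$

## 6 Upper bounds for the correlation

It remains to treat the counts $M_\delta$ and $M_\delta'$. They fluctuate strongly, since the window $(0,\delta]$ is usually empty. We replace it by a window of width

$$\eta=\frac{\sin\theta}{L^2\sqrt n}.$$

Shifting a random objective along a row is a device of Dadush and Hähnle (2016) and Bach and Huiberts (2025). With the kernel $\tilde\psi$ it gives an approximate identity as well as an inequality.

**Lemma 5**
*Let $\eta\ge\delta$, and let the $W_i$ be polynomially bounded functions of $(A,c',B)$. Put $\mathcal M=E\sum_{i\in B}\psi_\eta(y_i)|W_i|$. Then*

$$E\sum_{i\in B}\psi_\delta(y_i)|W_i|\le C\mathcal M+1,\qquad E\sum_{i\in B}(\psi_\delta-\tilde\psi_\eta)(y_i)\,W_i\lesssim\Big(\frac\delta\eta+\frac1{n^2}\Big)\mathcal M+1.$$

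*The same holds with the two objectives exchanged.*

**Proof**
Condition on $A,c',B$ and all multipliers except $y_i$. Then $W_i$ is fixed, and $c=c^0+y_ia_i$ runs through a half-line. The density of $z=y_i/\eta>0$ is proportional to $e^{\alpha z+\alpha'z^2}$, where

$$\alpha=-\frac{\eta\,a_i^T(c^0-c'\cos\theta)}{\sin^2\theta},\qquad\alpha'=-\frac{\eta^2|a_i|^2}{2\sin^2\theta}.$$

W.o.p. all rows satisfy $|a_l|\le2\sqrt n$ and $|a_l^T(c-c'\cos\theta)|\le2L\sqrt n\sin\theta$. If so, and if $y_i\le\eta$, then $|\alpha|,|\alpha'|\le1$. Thus the half-lines violating this bound contribute $o(1)$.

On the other half-lines, the integrals of $\psi_\delta$ and $\tilde\psi_\eta$ against the exponential are $1+O(\delta/\eta)$ and, by (7), $1+\tilde O(n^{-2})$. That of $\psi_\eta$ is at least $e^{-2}$. $\square$

**Proposition 4**
*For $0<\theta\le\pi/2$,*

$$J(\theta)-\mu^2\lesssim\frac{n^2}{\max(\theta,\delta)}.\qquad\square$$

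**Proof**
*Let $\theta<\theta_0$.* Put $\bar\eta=\max(\eta,\delta)$. If $\eta\ge\delta$, apply the first part of Lemma 5 at both objectives. Then use the Cauchy–Schwarz inequality and Lemma 2(c),(d):

$$J(\theta)\le\tfrac32Eff'\le C\,E\Big(\sum\psi_{\bar\eta}(y_i)\bar\ell_i\Big)^2+C\lesssim n^3+\frac{n^{3/2}}{\bar\eta}.$$

Both terms are $\lesssim n^2/\max(\theta,\delta)$.

*Let $\theta\ge\theta_0$.* Now $\eta\ge n^{-3/2}$ and $\delta/\eta\le n^{-2}$. W.o.p. $M_\eta$, $\tilde M_\eta$ and their primed versions are $\lesssim n^{3/2}$. Apply the second part of Lemma 5 with $W_i=1$, then with $W_i=M'_\delta$, and then at $c'$ with $W_j=\tilde M_\eta$. We obtain

$$EM_\delta=E\tilde M_\eta+\tilde O(1),\qquad EM_\delta M_\delta'=E\tilde M_\eta\tilde M_\eta'+\tilde O(n).\tag{16}$$

Lemma 2(c) gives $\operatorname{Var}\tilde M_\eta\lesssim n^{3/2}/\eta\lesssim n^2/\theta$. Hence

$$EM_\delta M'_\delta=(EM_\delta)^2+\tilde O(n^2/\theta).\tag{17}$$

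We may assume the conclusions of Proposition 2 for both orders of the objectives. This event is $\mathcal F$-measurable. Put

$$e(i)=n^3\min(y_i',1)^2/(k+1)^3,$$

and define $e'(j)$ symmetrically. If $y_i\le\delta$, then $\Omega_i=1+\tilde O(1/n+e(i))$. Moreover $e(i)\lesssim1$, by Proposition 2(b) with $I=\{i\}$. Thus Proposition 3 yields

$$J(\theta)\le\frac1{2\pi}E\sum_{i,j}\psi_\delta(y_i)\psi_\delta(y'_j)\Big(1+L^C\Big(\frac1{n\theta}+e(i)+e'(j)\Big)\Big)+1.\tag{18}$$

To the term with $e(i)$ apply Lemma 5 with $W_i=e(i)M'_\delta$. W.o.p. the window $\{i\in B\mid y_i\le\eta\}$ has $\lesssim n\theta\lesssim k$ members. On it, $y_i'\le|z_i|+\eta$ with $\eta\lesssim kn^{-3/2}$.

Split the window into $\tilde O(1)$ sets of size at most $k$. Proposition 2(b) then shows that the sum of $e(i)$ over the window is $\lesssim1$. So this term is $\lesssim\eta^{-1}EM'_\delta\lesssim n^2/\theta$. The same holds for $e'(j)$.

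Together with (17) we get

$$J(\theta)\le\frac{(EM_\delta)^2}{2\pi}+\tilde O(n^2/\theta).$$

By (8), the main term is $\mu^2+\tilde O(n^2)$. $\square$

**Proof of Theorem 1**
Propositions 1 and 4 give $\operatorname{Var}Z_\omega\lesssim n^2\ln(1/\delta)\lesssim n^2$. From (16) at $\theta=\pi/2$ and Lemma 2(c) we get $EM_\delta=\nu+\tilde O(n)$. So $EZ_\omega=\omega\nu/\pi+\tilde O(n)$ by (8). Lemma 3 transfers both estimates to $N_\omega$. $\square$

**Proof of Corollary 1**
By rotation symmetry, $\bar s$ has the law of the count on the arc of angle $\omega$ that starts at $u$ in $\operatorname{lin}(u,v)$. W.o.p. the Gram matrix of $u,v$ is $nI+\tilde O(\sqrt n)$. That count then lies between $N_{\omega_-}$ and $N_{\omega_+}$, where $\omega_\pm=\omega\pm L^Cn^{-1/2}$ and the lower bound is 0 if $\omega_-<0$. Apply Theorem 1, and use $ES^3\le n^C$ on the exceptional event. $\square$

## 7 Lower bounds for the fluctuation

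**Proof of Theorem 2(a) and (c)**
Each shadow vertex is optimal on an arc of directions in $\operatorname{lin}(u,v)$. The figure $s$ counts the arcs that begin between $u$ and $v$, plus the arc containing $u$ if there is one. By rotation symmetry,

$$E(s\mid u,v)=ES\cdot\frac{\angle(u,v)}{2\pi}+p$$

with a constant $p\in[0,1]$. Since $\operatorname{Var}\angle(u,v)\ge E\cos^2\angle(u,v)=1/n$, (a) follows.

For (c), project the rows on $\operatorname{lin}(u,v)^\perp$. If the projections lie in an open half-space, then $S=0$. By Wendel (1962) this has probability $P(\operatorname{Bin}(m-1,\frac12)\le n-3)\ge\frac12-o(1)$. $\square$

**Proof of Theorem 2(b)**
We correlate $S$ with $T=|A^T\mathbf 1|^2-mn$, which has $ET=0$ and $ET^2=2m^2n$. By the Cauchy–Schwarz inequality it suffices to show

$$E(ST)=-(1+o(1))\,2\nu n\,\frac{h-\tau}\tau.\tag{19}$$

By Lemma 3,

$$E(ST)=\sqrt{2\pi}\,E\sum\psi_\delta(y_i)\bar\ell_iT+O(n^{3/2}).$$

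Let $\mathcal G$ be generated by $B,x,y,Ax$. Put $W=t\,\mathbf 1^TAx$, and let $b$ be the component of $\Sigma^{1/2}\mathbf 1$ in $g_0^\perp$.

Given $\mathcal G$, the restriction of $\mathbf 1^TA$ to $x^\perp$ is $b^TG_1$ plus an independent centered Gaussian. Without the weight, each of its coordinates would have variance $m-U^2/V$. The weight raises $E|b^TG_1|^2$ from $(n-1)|b|^2$ to $(n+1)|b|^2$. Therefore

$$\hat T:=E(T\mid\mathcal G)=W^2-(n-1)\frac{U^2}V+2|b|^2-m,\qquad|b|^2=n-\frac{U^2}V-\frac{n^2}{n+\bar y^2}.$$

Given $\mathcal G$, the variable $T$ is $\chi^2(b^T\beta)^2/|\beta|^2$ plus a variable independent of $\chi$. Here $b^T\beta=1-n(1+y_i\bar y)/(n+\bar y^2)=O(1)$ for $y_i\le\delta$. Lemma 2(d), together with $T\lesssim n^{3/2}$ w.o.p., now gives

$$E(ST)=2E(M_\delta\hat T)+\tilde O(n^2).$$

By symmetry take $B=\{1,\dots,n\}$. Let $E^0$ refer to the law conditioned on $y_1=0$. Its density in $(\zeta_2,\dots,\zeta_n,t,r)$ is proportional to $r$ times (4) with $\zeta_1=0$.

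Compare it with the $n$ largest values of a normal sample and an independent normal $r-tU/r$. The relative density is proportional to $r$ times a number between $nt$ and $U$. So the estimates for $t,U,r$ in Lemma 2(a) hold under $E^0$, too.

By (5), replacing $y_1\in(0,\delta]$ by 0 changes the density by a factor $1+\tilde O(n\delta)$ on the typical set. Hence

$$E(M_\delta\hat T)=EM_\delta\cdot E^0\hat T+o(n^2).$$

Under the law of Lemma 1 we have $E\hat T=o(1)$. It remains to calculate $E^0\hat T-E\hat T$.

Under both laws $U^2/V=\bar y^2/(1+|y|^2)$ is independent of $V$. So its mean is that of $U^2/(n+1)$. The means of $U^2/(n+1)$ and of $|b|^2$ differ between the two laws by $o(n)$. Thus only $W^2-U^2$ matters.

Put $\gamma_i=t+\zeta_i$ on $B$ and $\gamma_l=t\,a_l^Tx$ off $B$. Put $\Xi=\sum_{l=1}^m\gamma_l=W+U$. Then $W^2-U^2=\Xi(\Xi-2U)$, and $\Xi\lesssim\sqrt n$ w.o.p. under both laws.

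After integration over $r$, both densities have the form $w(t,U)\prod_l\varphi(\gamma_l)$. With $a=tU$ and a standard normal $\xi$, the two factors are

$$w=nt+U,\qquad w^0=E_\xi\,\frac{nt(a+\xi^2/2)+Ua}{\sqrt{\xi^2+4a}}.$$

On the typical set, $\partial_t\ln w=O(1)$ and $\partial_t\ln w^0-\partial_t\ln w=1/(2\tau)+o(1)$.

Integrate by parts in $t$, keeping all $\gamma_l-t$ fixed and using a smooth cutoff around the typical $(t,U/n)$. We have $\partial_t\ln\prod\varphi(\gamma_l)=-\Xi$ and $\partial_t\Xi=m$. So

$$E\big[\Xi(\Xi-2U)\big]=m+E\big[(\Xi-2U)\,\partial_t\ln w\big]+o(1),$$

and likewise for $E^0$ and $w^0$. The difference is $-n(h-\tau)/\tau+o(n)$, which proves (19). $\square$

## 8 Final Result, Consequences and Conclusions

For Gaussian data and $(2+\varepsilon)n\le m\le n^\Lambda$ we have shown

$$\frac1{Cn}\le\frac{\operatorname{Var}(s)}{(Es)^2}\le\frac{(\ln n)^C}n.$$

So the two dimensions predict the number of Phase II steps for almost every single problem. For $m=3n$, for example, $s/n^{3/2}$ tends in mean square to a constant close to $0.29$.

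If in addition $m\le\Lambda n$, then

$$n^2/C\le\operatorname{Var}(S)\le n^2(\ln n)^C .$$

The standard deviation of $S$ is then $(ES)^{2/3+o(1)}$. Independent pivot steps would give the exponent $1/2$, so the correlation along the path remains visible.

Several questions stay open.

- We have not removed the logarithmic factor, and we have not proved a central limit theorem.
- Lemma 1 and Proposition 3 use the Gaussian law. The theorems therefore do not cover the other rotation symmetric distributions, among them Küfer's class with bounded support.
- Superpolynomial $m$, the range $2n<m\le(2+o(1))n$, and Phase I are not treated.

## APPENDIX

**Proof of Lemma 3**

Since $S\le m^n$, we may ignore the event that one of $|a_l|,|u|,|v|$ exceeds $n$. Its probability is at most $e^{-n^2/5}$. By Borgwardt (1999, Theorem 1), $ES\le n^C$, also after the deletion of up to eight rows.

Call the end of an optimality interval a *breakpoint*. At a breakpoint, $c(\theta)$ lies in the cone spanned by the $n-1$ rows of an edge of $X$. Let $p\le8$ and $0<\eta<1$. We need three first moment estimates.

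*(i) The expected number of shadow vertices $x$ with $p$ slacks in $(0,\eta|x|]$ is at most $n^C\eta^p$.*

Such an $x$ remains a shadow vertex when these $p$ rows are deleted. Given the other rows, each deleted row has such a slack at a given point with probability at most $\eta$.

*(ii) The expected number of breakpoints with $p$ multipliers in $(0,\eta]$ is at most $n^C\eta^p$. So is the probability of this event at a fixed $\theta$.*

Fix $A$ and the cone of an edge. The curve $c(\theta)$ meets its hyperplane twice, each time in a standard Gaussian point. Consider the part of the cone where $|c|\le2n$ and $p$ given multipliers are at most $\eta$. Translate it by the vectors $\sum j_l\eta a_l$, summed over these $p$ rows, with integers $0\le j_l<1/(\eta n^3)$. The translates lie in the cone and are disjoint up to null sets. Each has at least half the Gaussian measure of the original. Now sum over the edges and the choices of rows. For a fixed $\theta$, use the cones of the vertices.

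*(iii) The expected number of breakpoints at which the entering or leaving row has $\ell_i>1/\eta$ is at most $n^C\eta$.*

Here $1/\ell_i$ is the distance of $a_i$ from the span of the rows of the edge. The breakpoint survives the deletion of row $i$, so we can argue as in (i).

*The third moment.* Except with probability $n^C\eta^8$, neither (i) nor (ii) occurs for $p=8$. Take shadow vertices $x,x'$ with $|x'|\ge|x|$, whose intervals end at $c,c'$. With the multipliers $y$ at $c$,

$$\sum_ly_l(1-a_l^Tx')=c^T(x-x')\le(c-c')^T(x-x')\le2|c-c'||x'|.$$

If the two bases differ in at least 16 rows, one term on the left is at least $\eta^2|x'|$. Then $|c-c'|\ge\eta^2/2$. (Bach and Huiberts (2025) pair slacks and multipliers in this way.)

The curve $c(\theta)$ has length at most $4\pi n$. Hence $S\le Cn\eta^{-2}m^{30}$. Since this fails with probability at most $n^C\eta^8$, we obtain $ES^3\le n^C$.

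*The approximation.* Take $p=1$ and $\eta=\delta$. Except with probability $n^C\delta$, the polyhedron $X$ is bounded, (ii) and (iii) do not occur, and no multiplier at $\theta=0$ or $\theta=\omega$ lies in $(0,\delta]$.

Between consecutive breakpoints, a basic multiplier is a positive, hence concave, sinusoid on an interval shorter than $\pi$. So it visits $(0,\delta]$ only next to a breakpoint at which it vanishes, and it traverses this window once. Each traversal contributes $1/2$ to $Z_\omega$, and each breakpoint has two of them. Thus $Z_\omega$ is the number of breakpoints in $(0,\omega)$, and $|N_\omega-Z_\omega|\le1$.

In every case $Z_\omega\le n(S+1)$. Hölder's inequality gives $E(N_\omega-Z_\omega)^2\le1+n^C\delta^{1/3}$, with $C$ independent of $C_0$. This is at most 2 for large $C_0$. $\square$

**Proof of Lemma 4**

All four determinants contain the volume of $\Gamma|_{\mathcal V_0}$ as a factor. The remaining factors are determinants of the projection of $\Gamma|_{\mathcal V_0^\perp}$ on $(\Gamma\mathcal V_0)^\perp\cong\mathbb R^{k_0}$. This map is standard Gaussian and independent of that volume. Take $\varrho=E\,\mathrm{vol}^4/(E\,\mathrm{vol}^2)^2$. We may then assume $\mathcal V_0=0$ and $N=k_0$.

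Condition on the restriction of $\Gamma$ to $\mathcal S+\mathcal S'$. Then $\Delta$ and $\Delta'$ are independent. By the Cauchy–Schwarz inequality, it suffices to show that each conditional mean has relative variance $O(1/k_0)$.

Let $\mathcal S_1,\mathcal S_2$ be the intersections of $\mathcal H_1,\mathcal H_2$ with $\mathcal S$. Then

$$D(\mathcal H_i)=\mathrm{vol}(\Gamma|_{\mathcal P})\cdot\big|\det O^T\Gamma|_{\mathcal S_i}\big|,$$

where $O$ is an orthonormal basis of $(\Gamma\mathcal P)^\perp$. This five-dimensional subspace is uniformly distributed and independent of the volume.

Replace $O$ by a Gaussian $k_0\times5$ matrix. By the QR decomposition, this multiplies the conditional mean by a constant. So the conditional mean is proportional to

$$\Psi(\Omega)=E\,\big|\det(\tilde G\,\Omega^{1/2})|_{\mathcal S_1}\big|\;\big|\det(\tilde G\,\Omega^{1/2})|_{\mathcal S_2}\big|.$$

Here $\tilde G$ is a Gaussian $5\times6$ matrix, and $\Omega$ is the Gram matrix of $\Gamma|_{\mathcal S}$ divided by $k_0$.

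By (14), $\Psi(I)\ge\frac2\pi5!$. Uniformly in $\mathcal S_1,\mathcal S_2$,

$$|\Psi(\Omega)-\Psi(I)|\le C\|\Omega-I\|(1+\|\Omega\|)^5 .$$

The right side has mean square $O(1/k_0)$. $\square$
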